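# A Clock Is All You Need: A Short Proof of the ACDF Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with rich observations often controls only a small part of what it sees. The Ex-BMDP model describes this situation as a deterministic, controllable state observed together with action-independent noise. Levine, Stone and Zhang (2024) prove that every minimizer of their ACDF loss, which adds a latent forward loss to a multistep-inverse loss, correctly encodes a controllable state, and that a minimizer with the fewest outputs is minimal. We give a short, self-contained proof of this theorem under the same assumptions. We attach to each latent state a *clock*: the set of times at which it can be reached, modulo the length of one fixed loop. A minimizer, together with the noise and the clock, only renames the blocks of observations, so its correctness needs no computation of transition probabilities. The proof treats periodic and aperiodic dynamics alike, and uses neither Schur's theorem nor the ergodic theory of Markov chains. It also lowers the sufficient prediction horizon from $2D^2+D$ to $D^2/2+O(D)$, where $D$ is the latent diameter.

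## 1 Introduction

Planning from images is easier once the agent has discarded whatever it cannot influence. Efroni et al. (2022) make this goal precise with the Ex-BMDP model, in which an observation is generated from an *endogenous* state, driven by actions, and an *exogenous* state, which ignores them. The task is to learn an encoder for the endogenous state.

Lamb et al. (2022) propose to learn this encoder by predicting the first action on a path from the encodings of the path's endpoints. Levine, Stone and Zhang (2024), whom we cite as LSZ, show that this can fail. They repair it with a longer prediction horizon and a forward loss, and their main theorem (LSZ, Theorem E.2) states that the resulting method, ACDF, is correct.

Their proof, the only one we know of, relies on three supporting results. We replace each with a shorter argument:

- **Building a factorization.** LSZ Lemma E.1 defines a new emission distribution, verifies the transition law in a ten-step calculation, and then checks the model's axioms. We show that the blocks of observations do not change, so the old emission distribution can be kept.
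- **Bounding the horizon.** LSZ Theorem D.1 constructs short loops with coprime lengths, applies Schur's bound for the Frobenius coin problem, and reduces the periodic case to the aperiodic one. We count residues modulo the length of a single loop.
- **Finding an observed ancestor.** LSZ Lemma B.1 uses ergodicity of powers of two chains on their cyclic classes. We follow two closed walks at the same time.

We keep three ideas from earlier work: the cancellation of noise in the inverse model (Efroni et al., 2022; Lamb et al., 2022), the shortest-witness argument (Lamb et al., 2022, as corrected by LSZ), and the addition of a phase to the exogenous state (LSZ). The complete proof is in Appendices A–D and invokes no result from these papers.

## 2 Background and Motivating Example

### 2.1 Ex-BMDP Model

Consider an MDP with observations $\mathcal X$, actions $\mathcal A$ and transition probabilities $P(y\mid x,a)$. A *factorization* $(s,e,T,R,q)$ consists of:

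- surjections $s:\mathcal X\to\mathcal S$ and $e:\mathcal X\to\mathcal E$, where the nonempty fibers of $(s,e)$ are called *blocks*;
- a function $T:\mathcal S\times\mathcal A\to\mathcal S$ and a stochastic matrix $R$ on $\mathcal E$;
- emission weights $q:\mathcal X\to[0,1]$ that sum to one on each block.

These must satisfy

$$P(y\mid x,a)=\mathbf 1[s(y)=T(s(x),a)]\;R(e(x),e(y))\;q(y).\tag{1}$$

In words, one step draws $e'\sim R(e(x),\cdot)$, moves to the block labeled $(T(s(x),a),e')$, and draws an observation from that block according to $q$. Some pairs in $\mathcal S\times\mathcal E$ may label no block. However, summing (1) over $y$ shows that every pair to which the process can move does label one.

An MDP with a factorization is an *Ex-BMDP*. An encoder on $\mathcal X$ is *correct* if it is the map $s$ of some factorization. It is *minimal* if, in addition, no correct encoder has a smaller range.

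A factorization has *diameter* at most $D$ if every state of $\mathcal S$ can reach every other in at most $D$ steps of $T$. The *witness distance* $W(u,v)$ is the least $k\ge0$ such that some $c\in\mathcal S$, a *witness*, can reach both $u$ and $v$ in exactly $k$ steps. It is infinite if there is no such $k$. We write $W_{\max}$ for the largest finite value of $W$.

### 2.2 ACDF

For a horizon $K\ge1$, the ACDF loss of an encoder $\phi$ is

$$
\begin{aligned}
\mathcal L_K(\phi)={}&\min_f\ \mathbb E_{k\sim\{1,\dots,K\}}\,\mathbb E\big[-\log f_{a_t}(\phi(x_t),\phi(x_{t+k});k)\big]\\
&+\min_g\ \mathbb E\big[-\log g_{\phi(x_{t+1})}(\phi(x_t),a_t)\big].
\end{aligned}\tag{2}
$$

Here $f$ ranges over all predictors of a distribution on actions, and $g$ over all predictors of a distribution on the range of $\phi$. Both minima are attained, by the corresponding conditional distributions.

To see what a correctness proof must do, take $\mathcal X=\{0,1\}^2$ and $\mathcal A=\{0,1\}$, and let action $a$ send $(i,j)$ to $(a,\,j+1\bmod 2)$. One factorization has $s(x)=x$ and constant $e$, so its blocks are singletons. Under uniformly random actions, $\phi(i,j)=i$ minimizes (2). Yet $\phi$ and the constant $e$ do not form a factorization, because both omit $j$. Once the phase $j$ is added to the exogenous state, the blocks are singletons again, and we have the same process with new labels. We will show that this repair always works.

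## 3 Why Every Minimizer Is Control-Endogenous

Our main result, Theorem D.2, uses the assumptions of LSZ, which are listed in Appendix B. It states that if $K\ge W_{\max}$ for some factorization of finite diameter, then:

- some minimal correct encoder minimizes $\mathcal L_K$;
- every minimizer of $\mathcal L_K$ is correct;
- every minimizer of smallest range is a minimal correct encoder.

We outline the two main ideas here.

### 3.1 A Minimizer Only Renames the Blocks

Fix a state $r$ and a loop of length $\ell$ through it. The *clock* $C(u)$ is the set of lengths, modulo $\ell$, of all walks from $r$ to $u$. Every action shifts the clock by one, so $\psi(x)=(e(x),C(s(x)))$ evolves independently of actions. States with equal clocks have a witness, namely $r$.

For a minimizer $\phi$, the forward loss ensures that $(\phi,\psi)$ splits no block of $(s,e)$. The inverse loss ensures that it merges no two blocks. Hence $(\phi,\psi)$ describes the same process with the same emissions.

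### 3.2 About $D^2/2$ Steps Suffice

Now count only walks of length at most $t$. Until the resulting sets of residues stop growing, their minimum size increases at least once every $D+1$ steps. Two sets that each contain more than half of the residues must intersect. Since we can take $\ell\le D+1$, Theorem C.2 gives

$$W_{\max}\le D+(D+1)\left\lfloor\tfrac{D+1}{2}\right\rfloor\le 2D^2+D.$$

This includes the horizon $2D^2+D$ of LSZ. The leading constant $1/2$ is optimal for $W_{\max}$: the examples in the proof of LSZ Proposition D.3 have finite witness distances of at least $D^2/2-O(D)$ for infinitely many $D$.

## 4 Related Works

The model is due to Efroni et al. (2022), who study the episodic setting. Lamb et al. (2022) and LSZ consider the setting without resets and give population-level analyses. Levine, Stone and Zhang (2025) obtain finite-sample guarantees for a different algorithm, assuming fast-mixing noise. Bastankhah et al. (2026) study which control-relevant features are recovered by an empowerment objective.

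Our clock carries the same information as the cyclic class of a state, so $\psi$ is the "enhanced exogenous state" of LSZ in other coordinates. The common-predecessor argument showing that $\phi$ splits no block also appears, as a final check, in the proof of LSZ Lemma E.1. We use it at the outset, which makes their transition calculation unnecessary.

For aperiodic dynamics, $W_{\max}$ is the *scrambling index* of the reversed transition graph. Akelbek and Kirkland (2009) bound this index by the number of vertices and the girth, and Guterman and Maksaev (2021) treat non-primitive graphs. Neufeld (1996) and Shen (1996) show that a primitive digraph of diameter $D$ has exponent at most $D^2+1$, which already gives $W_{\max}\le D^2+1$ in the aperiodic case. Padding walks with a short cycle and comparing lengths modulo that cycle are classical techniques in this literature; see, for example, Dulmage and Mendelsohn (1964). We use these techniques, but none of the cited bounds.

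## 5 Limitations and Future Work

Like the original theorem, our result concerns exact minimizers of a population loss on a finite observation space. It gives no sample-complexity or optimization guarantee. Also, although the bound on $W_{\max}$ is asymptotically tight, the forward loss may allow a shorter horizon. LSZ Proposition D.4 shows that ACDF can need about $D^2/4$ steps, so a factor of two remains open.

## A Terminology

We regard $\mathcal X$, $\mathcal S$ and $\mathcal E$ as directed graphs whose edges are the possible transitions. We write $u\xrightarrow{k}v$ if there is a walk of length exactly $k\ge0$ from $u$ to $v$. Closed walks always have positive length.

For $k\ge1$, a triple $(x,a,y)$ is *$k$-feasible* if $y$ can be reached from $x$ in exactly $k$ steps with first action $a$. In any factorization,

$$(x,a,y)\text{ is $k$-feasible}\iff T(s(x),a)\xrightarrow{k-1}s(y),\quad e(x)\xrightarrow{k}e(y),\quad q(y)>0.\tag{3}$$

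Indeed, by (1), a walk in $\mathcal X$ projects to two such walks and ends at an observation with $q>0$. Conversely, actions can steer $s$ along the first walk while, with positive probability, $e$ follows the second and the last block emits $y$.

## B Technical Assumptions

Following LSZ, Appendix B, we assume that there is a factorization $(s^*,e^*,T^*,R^*,q^*)$, with $s^*$ minimal, for which the following hold.

1. **Finiteness.** $\mathcal X$ and $\mathcal A$ are finite and nonempty.
2. **Diameter.** $T^*$ has finite diameter.
3. **Recurrence.** $R^*$ has no transient states, and every observation can be emitted, meaning that $q^*>0$. (LSZ state the latter condition in a footnote.)
4. **Policy.** Actions are drawn from a policy of the form $\pi(a\mid s^*(x))$.
5. **Coverage.** For each $k\le K$, the triple $(x_t,a_t,x_{t+k})$ is sampled by drawing $x_t$ from a fixed distribution and running $\pi$. Every $k$-feasible triple has positive probability. The forward loss uses the case $k=1$.

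We do not assume that every pair of latent states is observed, so we must check that witnesses appear in the data.

**Lemma B.1.** *Fix any factorization of finite diameter. Suppose that $e(x)=e(y)$, and that $c\xrightarrow{k}s(x)$ and $c\xrightarrow{k}s(y)$ for some $c\in\mathcal S$ and $k\ge1$. Then some $z\in\mathcal X$ satisfies $z\xrightarrow{k}x$ and $z\xrightarrow{k}y$.*

*Proof.* For any observation $v$, Assumptions 2 and 3 give closed walks at $s^*(v)$ and $e^*(v)$. Repeat them until their lengths agree. By (3), $v$ then lies on a closed walk in $\mathcal X$. Applying (3) in the given factorization, we find that $q>0$ everywhere and that $e(x)$ lies on a closed walk, say of length $n$.

Finite diameter gives a closed walk $s(x)\to\cdots\to c\xrightarrow{k}s(x)$, say of length $m\ge k$. Start at $x$, and let $s$ and $e$ go around these two closed walks for $mn-k$ steps. The resulting observation $z$ has $s(z)=c$ and $e(z)\xrightarrow{k}e(x)=e(y)$. Now apply (3). ∎

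## C The Clock and a Bound on $K$

Fix a factorization of diameter at most $D$, a state $r\in\mathcal S$, and a closed walk at $r$ of length $\ell\le D+1$. (Take any action and return by a shortest path.) Define subsets of $\mathbb Z/\ell\mathbb Z$ by

$$C_t(u)=\{\,n\bmod\ell\ :\ n\le t,\ r\xrightarrow{n}u\,\},\qquad C(u)=\bigcup_{t\ge0}C_t(u).$$

Each clock $C(u)$ is nonempty, since $r$ reaches $u$.

**Lemma C.1.** *For all states $u,v$ and actions $a$:*

*(a) $C(T(u,a))=C(u)+1$.*

*(b) If $C_t(u)$ and $C_t(v)$ intersect, then $W(u,v)\le t$.*

*(c) $W(u,v)$ is finite if and only if $C(u)=C(v)$.*

*Proof.* (a) Extending walks by one edge gives $C(u)+1\subseteq C(T(u,a))$. Thus $|C|$ never decreases along an edge. All states reach one another, so $|C|$ is constant and the inclusion is an equality.

(b) There are walks from $r$ to $u$ and to $v$ whose lengths are at most $t$ and differ by a multiple of $\ell$. Prefix the shorter one with copies of the closed walk at $r$ until the lengths agree.

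(c) If $c$ reaches both states in $k$ steps, then both clocks equal $C(c)+k$ by (a). Conversely, if the clocks are equal, then (b) applies for large $t$. ∎

The next result is needed only to express the horizon in terms of $D$.

**Theorem C.2.** *If $W(u,v)$ is finite, then $W(u,v)\le\tau:=D+(D+1)\lfloor\ell/2\rfloor$.*

*Proof.* By Lemma C.1(b), it suffices to show that $C_\tau(u)$ and $C_\tau(v)$ intersect.

Let $m_t=\min_w|C_t(w)|$. For any states $w,w'$, appending a shortest path from $w$ to $w'$ shows that $C_{t+D}(w')$ contains a translate of $C_t(w)$. Hence

$$m_{t+D}\ge|C_t(w)|\qquad\text{for all $t$ and $w$.}\tag{4}$$

In particular, $m_D\ge|C_0(r)|=1$. There are two cases.

- **For every $t<\tau$, some $w$ has $C_{t+1}(w)\ne C_t(w)$.** Then (4) gives $m_{t+D+1}\ge|C_{t+1}(w)|\ge m_t+1$. Applying this $\lfloor\ell/2\rfloor$ times, starting at $t=D$, gives $m_\tau\ge1+\lfloor\ell/2\rfloor>\ell/2$. So the two sets intersect.

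- **For some $t<\tau$, every $w$ has $C_{t+1}(w)=C_t(w)$.** The recursion
$$C_{j+1}(w)=C_0(w)\cup\bigcup_{w'\to w}\big(C_j(w')+1\big)$$
shows that no set changes again, so $C_\tau=C$. By Lemma C.1(c), the two sets are equal, and they are nonempty. ∎

## D Correctness and Minimality of ACDF

We first extract two properties from the loss.

**Lemma D.1.** *The encoder $s^*$ minimizes $\mathcal L_K$. Moreover, every minimizer $\phi$ satisfies:*

**(F)** *There is a function $T'$ with $\phi(y)=T'(\phi(x),a)$ for every $1$-feasible triple $(x,a,y)$.*

**(I)** *If $\phi(x)=\phi(y)$, $z\xrightarrow{k}x$ and $z\xrightarrow{k}y$, where $1\le k\le K$, then some action $a$ makes both $(z,a,x)$ and $(z,a,y)$ $k$-feasible.*

*Proof.* Let $p_k(a\mid z,x)=\Pr(a_t=a\mid x_t=z,\,x_{t+k}=x)$. By coverage, this is defined whenever $z\xrightarrow{k}x$, and it is positive exactly when $(z,a,x)$ is $k$-feasible. For any $\phi$ and $f$, the inverse loss equals

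$$H+\mathbb E\,\mathrm{KL}\big(p_k(\cdot\mid x_t,x_{t+k})\ \big\|\ f(\phi(x_t),\phi(x_{t+k});k)\big),$$

where $H=\mathbb E[-\log p_k(a_t\mid x_t,x_{t+k})]$ depends on neither $\phi$ nor $f$. The divergence and the forward loss are nonnegative, so $\mathcal L_K\ge H$.

The policy reads only $s^*$. Given $x_t$, the actions and endogenous states therefore evolve independently of $e^*$. If $M$ is the transition matrix of $s^*$ under $\pi$, then

$$
\begin{aligned}
\Pr(a_t=a,\,x_{t+k}=x\mid x_t=z)={}&\pi(a\mid s^*(z))\;M^{k-1}\big(T^*(s^*(z),a),s^*(x)\big)\\
&\times (R^*)^k\big(e^*(z),e^*(x)\big)\;q^*(x).
\end{aligned}
$$

The factors on the second line cancel when we normalize over $a$. So $p_k(\cdot\mid z,x)$ is a function of $(s^*(z),s^*(x),k)$. Taking this function as $f$, and letting $g$ predict according to $T^*$, gives $\mathcal L_K(s^*)=H$.

Every minimizer $\phi$, with its optimal $f$ and $g$, thus has zero forward loss and zero divergence. By coverage, the former gives (F). In the situation of (I), the latter gives

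$$p_k(\cdot\mid z,x)=f(\phi(z),\phi(x);k)=f(\phi(z),\phi(y);k)=p_k(\cdot\mid z,y).$$

Any action in the support of this distribution satisfies (I). ∎

**Theorem D.2** (LSZ, Theorem E.2). *Under the assumptions of Appendix B, let $K\ge1$ satisfy $K\ge W_{\max}$ for some factorization of finite diameter. Then:*

1. *The minimal correct encoder $s^*$ minimizes $\mathcal L_K$.*
2. *Every minimizer of $\mathcal L_K$ is a correct encoder.*
3. *Every minimizer of smallest range is a minimal correct encoder.*

*In particular, if some factorization has diameter at most $D$, these conclusions hold for every positive $K\ge D+(D+1)\lfloor(D+1)/2\rfloor$, and hence for every positive $K\ge2D^2+D$.*

LSZ take the horizon $D'$ to be any upper bound on the least $W_{\max}$ among minimal factorizations of finite diameter. Every such horizon satisfies our hypothesis.

*Proof.* Part 1 is contained in Lemma D.1. Parts 1 and 2 imply part 3, since a minimizer of smallest range is then correct and has no more outputs than $s^*$. The final sentence follows from Theorem C.2. It remains to prove part 2.

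Let $\phi$ be a minimizer. Let $(s,e,T,R,q)$ be the factorization in the hypothesis, let $C$ be its clock, and set

$$\psi(x)=\big(e(x),\,C(s(x))\big).$$

We show that $(\phi,\psi)$ has the same blocks as $(s,e)$.

**(1) No block is split.** Suppose that $s(x)=s(y)$ and $e(x)=e(y)$. Then $\psi(x)=\psi(y)$. By finite diameter, $s(x)$ has a predecessor, so Lemma B.1 gives $z$ with $z\xrightarrow{1}x$ and $z\xrightarrow{1}y$. By (3), an action $a$ that can take $z$ to $x$ can also take $z$ to $y$. Now (F) gives $\phi(x)=T'(\phi(z),a)=\phi(y)$.

**(2) No two blocks are merged.** Suppose that $\phi(x)=\phi(y)$ and $\psi(x)=\psi(y)$. Then $e(x)=e(y)$. By Lemma C.1(c), the distance $k=W(s(x),s(y))$ is finite, so $k\le K$.

If $k\ge1$, Lemma B.1 gives an observation $z$ that reaches both $x$ and $y$ in $k$ steps. By (I), it can do so with a common first action $a$. By (3), the state $T(s(z),a)$ then reaches both $s(x)$ and $s(y)$ in $k-1$ steps, contradicting the minimality of $k$. Hence $k=0$, which means that $s(x)=s(y)$.

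**(3) The new labels form a factorization.** Since the blocks are unchanged, a step from $x$ under $a$ still selects a block and then draws an observation from it according to $q$. By (F) and Lemma C.1(a), the selected block has $(\phi,\psi)$-label

$$\Big(T'(\phi(x),a),\ \big(e',\,C(s(x))+1\big)\Big),\qquad e'\sim R(e(x),\cdot).$$

The first coordinate is a function of $\phi(x)$ and $a$. The law of the second depends only on $\psi(x)$. This is a factorization with endogenous encoder $\phi$ and exogenous encoder $\psi$, so $\phi$ is correct. ∎
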